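\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}

\begin{document}
\title{A Short Stability Proof for Self-triggered Model Predictive Control with Sampled Inputs\\ under a Feasibility Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the self-triggered Model Predictive Control scheme of Hashimoto, Adachi and Dimarogonas steers a nonlinear input-affine plant into the terminal region in finite time. We work under their standing assumptions, together with a feasibility assumption that their proof uses but their theorem does not list. The proof rests on two facts about the sampling error bounds at the update times: they have a finite sum, and a small bound can trigger an update only near the origin. No minimum inter-execution time is needed, any number of control samples is treated at once, and the number of updates is bounded explicitly. A scalar example shows that the theorem is false if the feasibility assumption is omitted.
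\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{elf-triggered} and event-triggered controllers save communication by acting only when a stability condition is about to fail \cite{tabuada,heemels}. In Model Predictive Control (MPC), such a condition can be obtained by asking the optimal cost to decrease between two solutions of the Optimal Control Problem (OCP), see e.g., \cite{eqtami}. This is often combined with the dual-mode strategy of \cite{michalska}, in which a local feedback takes over in a terminal region.

Hashimoto, Adachi and Dimarogonas \cite{had} designed a scheme of this kind for networks that can carry only $N$ control samples per update. Their main result, Theorem~1 in \cite{had}, is that the state reaches the terminal region in finite time. Its proof first establishes a decrease of the optimal cost, and then makes the decrease uniform through a minimum inter-execution time. For the latter, it reduces to $N=1$ by analyzing how the samples are selected, and distinguishes two cases according to when the predicted state meets a smaller terminal set.

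The related later results that we know concern different schemes. In \cite{multi}, several discretizations are optimized in parallel for linear systems. In \cite{he}, a first-order hold replaces the zero-order hold. In \cite{intermittent}, the optimal cost is avoided by shrinking the horizon, and the optimal input is applied without being sampled. We are not aware of another proof for the scheme of \cite{had} itself.

The contribution of this paper is a proof that needs no minimum inter-execution time. We follow the error bound $E_k$ reached at the end of the $k$-th update interval. The optimal cost falls by a fixed multiple of $E_k$, so these bounds have a finite sum. On the other hand, comparing the slopes of the two sides of the triggering condition at the instant when they meet gives $\|x(t_{k+1})\|\le\gamma(E_k)$ for a ${\cal K}_\infty$ function $\gamma$. The state therefore cannot stay away from the origin. The reduction to $N=1$, the analysis of the sample selection and the case distinction all disappear.

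Several ingredients are known. The shifted input is standard in MPC \cite{chen}, and the error and cost estimates in Section~IV are those of \cite{had}, which we prove here in the form needed. Slopes are compared at a triggering instant by Girard \cite[proof of Proposition~2]{girard}, and integrands are compared on an initial interval in \cite[Section~V]{had}. In both places the purpose is to bound inter-execution times. Our step is to use the comparison to bound the state by the error, which makes those times irrelevant.

One point about the hypotheses must be made plain. The proof in \cite{had} takes two candidate inputs to be feasible, in its Remark~3 and in its Appendix, and applies Lipschitz bounds along the resulting trajectories. These premises are not among its three numbered assumptions. We state them as Assumption~\ref{as4}, and only for the states at which \cite{had} uses them. Our theorem thus covers every case that the original argument covers. We do not prove it under the three numbered assumptions alone, because in that form it is false.

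Section~II fixes the setting and Section~III recalls the strategy. Section~IV contains the two estimates, and Section~V the stability theorem. The counterexample is given in Section~VI, and Section~VII concludes. Numbered items of \cite{had} and \cite{girard} refer to the arXiv versions.

\section{Problem Formulation}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The class ${\cal K}_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. Predictions made at an update time $t_k$ are written in the local time $s=t-t_k$.

\subsection{System Definition}
The plant is
\begin{equation}\label{sys}
\dot x=\phi(x,u)=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m.
\end{equation}
\begin{myas}\label{as1}
We have $\phi(0,0)=0$ and $\|g(x)\|\le L_G$. For $\|u\|\le u_{\max}$, the map $\phi(\cdot,u)$ is Lipschitz on $\mathbb R^n$ with constant $L_\phi>0$.
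\end{myas}

\subsection{Optimal Control Problem}
Fix a horizon $T_p>0$, a stage cost $F\ge0$ and a terminal cost $V_f\ge0$. For the trajectory $x(\cdot)$ of \eqref{sys} with $x(0)=y$, let
\begin{equation*}
J(y,u)=\int_0^{T_p}F(x(s),u(s))\,{\rm d}s+V_f(x(T_p)).
\end{equation*}
Let $\Omega(c)=\{x:V_f(x)\le c\}$, and fix $\varepsilon_f>0$ and $K_u>0$.

\noindent\textit{Problem} 1 (OCP): Given $y$, minimize $J(y,u)$ over the Lipschitz inputs $u$ on $[0,T_p]$ that satisfy
\begin{equation}\label{constraints}
\|u\|\le u_{\max},\quad \|\dot u\|\le K_u,\quad x(T_p)\in\Omega(\varepsilon_f).
\end{equation}

Such inputs are called \textit{feasible from} $y$. The optimal cost is $J^*(y)$, with $J^*(y)=\infty$ if there is no feasible input. As in \cite{had}, a finite optimal cost is taken to be attained.

\begin{myas}\label{as2}
There are $\varepsilon>\varepsilon_f$ and a local stabilizing feedback $\kappa$ such that, in $\Omega(\varepsilon)$, the input generated by $\kappa$ obeys the two input bounds in \eqref{constraints} and
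\begin{equation}\label{terminal}
\frac{\partial V_f}{\partial x}\,\phi(x,\kappa(x))\le-F(x,\kappa(x)).
\end{equation}
\end{myas}
\begin{mydef}
Let $\Sigma_V=\{x:J^*(x)\le J_0\}$, where the constant $J_0$ is large enough that $\Omega(\varepsilon)\subseteq\Sigma_V$.
\end{mydef}
\begin{myas}\label{as3}
There are $\alpha_1,\alpha_2\in{\cal K}_\infty$ with $F(x,u)\ge\alpha_1(\|x\|)$ and $V_f(x)\le\alpha_2(\|x\|)$. On $\Sigma_V$, the costs $F$ and $V_f$ are Lipschitz in $x$ with positive constants $L_F$ and $L_{V_f}$.
\end{myas}

\section{Stating the self-triggered strategy}
In this section we recall the scheme of \cite{had}. Fix $N\ge1$ and $0<\sigma<1$, and set $b=K_uL_G$ and
\begin{align*}
L_J&=L_F\int_0^{T_p}e^{L_\phi s}\,{\rm d}s+L_{V_f}e^{L_\phi T_p},\\
h_x(s)&=\frac{2b}{L_\phi^2}\left(e^{L_\phi s}-1-L_\phi s\right).
\end{align*}
Let $u^*,x^*$ solve Problem~1 from $x(t_k)$. Given intervals $\delta_1,\dots,\delta_N$, put $\Delta_0=0$ and $\Delta_i=\delta_1+\dots+\delta_i$. On $(\Delta_{i-1},\Delta_i]$ the plant holds the sample $u^*(\Delta_{i-1})$, whose age is $\theta(s)=s-\Delta_{i-1}$. The error bound is defined there by
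\begin{equation}\label{defE}
E(s)=E(\Delta_{i-1})e^{L_\phi\theta(s)}+h_x(\theta(s)),\qquad E(0)=0.
\end{equation}
In the notation of \cite{had}, $E(\Delta_i)=E_x(\delta_1,\dots,\delta_i)$. The triggering condition is
\begin{equation}\label{trig}
L_JE(s)<\sigma C(s),\qquad C(s)=\int_0^sF(x^*,u^*)\,{\rm d}r.
\end{equation}

\noindent\textit{Algorithm 1 (Sampling intervals)}: For $i=1,\dots,N$, let $\tau_i$ be the time for which the $i$-th sample can be held until \eqref{trig} is first violated. If $i<N$, choose $\delta_i\in[0,\tau_i]$ so that taking the next sample at $\Delta_{i-1}+\delta_i$ lowers $E(\Delta_{i-1}+\tau_i)$ the most. Finally, set $\delta_N=\tau_N$.

\noindent\textit{Algorithm 2 (Self-triggered MPC)}: If $x(t_k)\in\Omega(\varepsilon)$, switch to $\kappa$. Otherwise solve Problem~1, run Algorithm~1, apply the held samples, and repeat at $t_{k+1}=t_k+\Delta$, where $\Delta=\Delta_N$.

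Following \cite{had}, we take the violations to occur before $T_p$; Remark~\ref{rem_cap} covers the other case. We have $\Delta>0$, because $E(s)=O(s^2)$ near $0$, while $x^*(0)\neq0$ makes $C$ grow at least linearly. No sample is held beyond a violation, and the last one is held up to a violation. Thus
\begin{equation}\label{touch}
L_JE\le\sigma C\ \text{ on }[0,\Delta],\qquad L_JE(\Delta)=\sigma C(\Delta).
\end{equation}
This is all that we use about Algorithm~1. We write $E_k=E(\Delta)$ for the bound reached at $t_{k+1}$, and $\hat x=x^*(\Delta)$ for the state predicted for that time.

To state the remaining assumption, extend $x^*$ and $u^*$ to $(T_p,T_p+\Delta]$ by the feedback $u^*=\kappa(x^*)$. By \eqref{terminal}, the extension stays in $\Omega(\varepsilon_f)$. The \textit{shifted input} is $\bar u(s)=u^*(s+\Delta)$ for $s\in[0,T_p]$.

\begin{myas}[Feasibility]\label{as4}
Whenever Algorithm~2 produces a state $x(t_{k+1})\notin\Omega(\varepsilon)$, the following hold.
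\begin{enumerate}
\item[(i)] The input $\bar u$ is feasible from $\hat x$.
\item[(ii)] An input $v$, which is either $\bar u$ or an optimal input from $\hat x$, is feasible from $x(t_{k+1})$. The trajectories under $v$ from these two states lie in a set on which the Lipschitz bounds of Assumption~\ref{as3} are valid.
\end{enumerate}
\end{myas}

\begin{myrem}
Part (i) is taken as given in \cite[Remark~3]{had}, in order to obtain inequality (10) there. Part (ii), with $v$ optimal, is used in \cite[Appendix]{had}. There the optimal input from one state serves as a competitor from another state, and the Lipschitz bounds are applied along both trajectories. The resulting estimate is then applied to $\hat x$ and $x(t_{k+1})$.
\end{myrem}

\section{Bounding the error and the cost}
\begin{mylem}\label{lem1}
Under Assumption~\ref{as1}, for $0<s\le\Delta$,
\begin{equation*}
\|x(t_k+s)-x^*(s)\|\le E(s),\qquad \dot E\le L_\phi E+2\sqrt{bE},
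\end{equation*}
where $\dot E$ is the left derivative.
\end{mylem}
\begin{IEEEproof}
Differentiating \eqref{defE} gives
\begin{equation}\label{odeE}
\dot E=L_\phi E+2b\theta.
\end{equation}
Since $E\ge0$, integration over the current hold yields $E\ge b\theta^2$, and the second claim follows. The held input differs from $u^*(s)$ by at most $K_u\theta(s)$. Hence $z(s)=\|x(t_k+s)-x^*(s)\|$ satisfies $\dot z\le L_\phi z+b\theta$ almost everywhere. By \eqref{odeE}, the function $e^{-L_\phi s}(z-E)$ is nonincreasing, and it vanishes at $0$.
\end{IEEEproof}

\begin{mylem}\label{lem2}
Under Assumptions \ref{as1}--\ref{as4}, if $x(t_{k+1})\notin\Omega(\varepsilon)$, then
\begin{equation*}
J^*(x(t_{k+1}))\le J^*(x(t_k))-(\sigma^{-1}-1)L_JE_k.
\end{equation*}
\end{mylem}
\begin{IEEEproof}
Integrating \eqref{terminal} over $[T_p,T_p+\Delta]$ gives
\begin{equation*}
J(\hat x,\bar u)\le\int_\Delta^{T_p}\!F(x^*,u^*)\,{\rm d}s+V_f(x^*(T_p)).
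\end{equation*}
The right-hand side equals $J^*(x(t_k))-C(\Delta)$. Take $v$ from Assumption~\ref{as4}, so that $J(\hat x,v)\le J(\hat x,\bar u)$. By Lemma~\ref{lem1} and Gronwall's inequality, the trajectories under $v$ from $x(t_{k+1})$ and $\hat x$ are at most $e^{L_\phi s}E_k$ apart at time $s$. By the definition of $L_J$, their costs differ by at most $L_JE_k$. Therefore
\begin{align*}
J^*(x(t_{k+1}))&\le J(x(t_{k+1}),v)\\
&\le J^*(x(t_k))-C(\Delta)+L_JE_k,
\end{align*}
and $C(\Delta)\ge\sigma^{-1}L_JE_k$ by \eqref{touch}.
\end{IEEEproof}

\section{Stability analysis}
We first show that an update with a small error bound can occur only near the origin. Define $\gamma\in{\cal K}_\infty$ by
\begin{equation*}
\gamma(r)=r+\alpha_1^{-1}\!\left(\frac{L_J}{\sigma}\left(L_\phi r+2\sqrt{br}\right)\right).
\end{equation*}

\begin{mylem}\label{lem3}
Under Assumptions \ref{as1} and \ref{as3}, we have $\|x(t_{k+1})\|\le\gamma(E_k)$.
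\end{mylem}
\begin{IEEEproof}
Subtract the inequality in \eqref{touch} at $\Delta-\eta$ from the equality at $\Delta$, and use $F\ge\alpha_1(\|x\|)$. This gives
\begin{equation*}
\sigma\int_{\Delta-\eta}^{\Delta}\alpha_1(\|x^*(s)\|)\,{\rm d}s\le L_J\left(E(\Delta)-E(\Delta-\eta)\right).
\end{equation*}
Divide by $\eta$ and let $\eta\downarrow0$. By Lemma~\ref{lem1},
\begin{equation*}
\sigma\alpha_1(\|\hat x\|)\le L_J\dot E(\Delta)\le L_J\left(L_\phi E_k+2\sqrt{bE_k}\right).
\end{equation*}
The same lemma gives $\|x(t_{k+1})\|\le E_k+\|\hat x\|$.
\end{IEEEproof}

The main result now follows by counting the updates.

\begin{mythm}\label{thm}
Let Assumptions \ref{as1}--\ref{as4} hold, and let Algorithm~2 be run as in Section~III, with any $N\ge1$ and $0<\sigma<1$, from $x(t_0)\in\Sigma_V\setminus\Omega(\varepsilon)$. Then the state enters $\Omega(\varepsilon)$ in finite time. More precisely, with $E_{\min}=\gamma^{-1}(\alpha_2^{-1}(\varepsilon))>0$, we have $x(t_K)\in\Omega(\varepsilon)$ for some
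\begin{equation}\label{count}
K\le1+\frac{\sigma J^*(x(t_0))}{(1-\sigma)L_JE_{\min}},
\end{equation}
and $t_K-t_0\le KT_p$.
\end{mythm}
\begin{IEEEproof}
Suppose that $x(t_1),\dots,x(t_j)$ lie outside $\Omega(\varepsilon)$. By Assumption~\ref{as3} their norms exceed $\alpha_2^{-1}(\varepsilon)$, so Lemma~\ref{lem3} gives $E_k>E_{\min}$ for $0\le k<j$. Summing the inequality of Lemma~\ref{lem2}, we obtain
\begin{equation*}
0\le J^*(x(t_j))\le J^*(x(t_0))-j(\sigma^{-1}-1)L_JE_{\min}.
\end{equation*}
Thus Problem~1 is solvable at $t_j$, so the algorithm continues, and $j$ is at most the fraction in \eqref{count}. Each update interval has length at most $T_p$, which completes the proof.
\end{IEEEproof}

At $t_K$ the algorithm switches to the stabilizing feedback $\kappa$. The remarks below are not needed for the proof.

\begin{myrem}[Inter-execution times]
Since $\theta(s)\le s$, equation \eqref{odeE} gives $E\le h_x$. Hence every update interval that ends outside $\Omega(\varepsilon)$ is longer than $h_x^{-1}(E_{\min})$, for every $N$.
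\end{myrem}

\begin{myrem}[No violation within the horizon]\label{rem_cap}
Suppose that the controller updates at $\Delta=T_p$ when no violation ends the interval earlier. Lemma~\ref{lem2} is unchanged, as it uses only the inequality in \eqref{touch}. In such an interval $\hat x\in\Omega(\varepsilon_f)$, so $x(t_{k+1})\notin\Omega(\varepsilon)$ implies $\varepsilon<\varepsilon_f+L_{V_f}E_k$. Theorem~\ref{thm} then holds with $E_{\min}$ replaced by $\min\{E_{\min},(\varepsilon-\varepsilon_f)/L_{V_f}\}$.
\end{myrem}

\begin{myrem}[Checking Assumption~\ref{as4}]
Part (i) holds if $u^*(T_p)=\kappa(x^*(T_p))$. This is the case, for instance, in a linear-quadratic design with the Riccati terminal cost, the associated feedback $\kappa$, and inactive constraints. Given (i) and the Lipschitz bounds along the two trajectories, part (ii) holds with $v=\bar u$ if $V_f(x^*(T_p))+\sigma J^*(x(t_k))\le\varepsilon_f$. Indeed, the two terminal costs differ by at most $L_JE_k\le\sigma C(\Delta)\le\sigma J^*(x(t_k))$.
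\end{myrem}

\section{A counterexample without feasibility}
In this section we show that Assumption~\ref{as4} cannot be deleted, even if Problem~1 is known to be solvable at every update.

\begin{myprop}
There is a scalar system satisfying Assumptions \ref{as1}--\ref{as3}, and a state $x_0\in\Sigma_V\setminus\Omega(\varepsilon)$, with the following property. For $N=1$ and any $0<\sigma<1$, Algorithm~2 started at $x_0$ runs forever, Problem~1 has a unique solution at every update, and $x(t)=x_0$ for all $t\ge t_0$.
\end{myprop}
\begin{IEEEproof}
Take $\dot x=x+u$ with $L_\phi=L_G=K_u=1$, $u_{\max}=7$ and $T_p=2$. Let $a=0.01$ and $x_0=a+e^2-3\in(4,5)$, and set
\begin{gather*}
F(x,u)=\min\{1+|x-x_0|,\ 7(x^2+u^2)\},\\
V_f(x)=18x^2,\qquad\kappa(x)=-2x,\\
\Omega(\varepsilon_f)=[-a,a],\qquad\Omega(\varepsilon)=[-2a,2a].
\end{gather*}

\textit{The assumptions.} Under $\kappa$ we have $\dot V_f=-36x^2\le-F$, and $|\kappa|=|\dot\kappa|\le4a$ in $\Omega(\varepsilon)$. Moreover, $F\ge\min\{|x|/5,7x^2\}$. The second branch of $F$ is active only if $|x|\le1$, so we may take $L_F=14$. No input is feasible from $|x|>7$, so $V_f$ is Lipschitz on $\Sigma_V$. From any point of $\Omega(\varepsilon)$, the feedback $\kappa$ is feasible and costs at most $\varepsilon<1$. We take $J_0=J^*(x_0)$, which is finite and at least $2$ by the next step.

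\textit{The optimal input.} The pair
\begin{equation*}
u^*(s)=-x_0-s,\qquad x^*(s)=x_0-(e^s-1-s)
\end{equation*}
is feasible from $x_0$, with $x^*(2)=a$. Let $u$ be any feasible input, with trajectory $x$. Then $|u|>1$ everywhere. Otherwise the rate bound would give $|u|\le3$ on $[0,2]$, and $x$ would increase from $x_0$. Consequently $7(x^2+u^2)\ge6+|x|$, and
\begin{equation*}
F(x,u)=1+|x-x_0|\ge1+x_0-x,
\end{equation*}
with equality along $x^*$.

Put $w=x^*-x$, so that $w(0)=0$ and $w(2)\ge0$. The function $e^{-s}\dot w$ has derivative $-e^{-s}(1+\dot u)\le0$. Hence $w$ is concave as a function of $e^s$, and
\begin{equation*}
w(s)\ge\frac{e^s-1}{e^2-1}\,w(2)\ge0,\qquad\int_0^2w\,{\rm d}s\ge\frac{w(2)}{2}.
\end{equation*}
Using the convexity of $V_f$ and $V_f'(a)=0.36$, we obtain
\begin{align*}
J(x_0,u)-J(x_0,u^*)&\ge\int_0^2w\,{\rm d}s-0.36\,w(2)\\
&\ge0.28\int_0^2w\,{\rm d}s.
\end{align*}
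Thus $u^*$ is the unique minimizer.

\textit{The closed loop.} We have $E(2)=2(e^2-3)$, $C(2)=e^2-3$ and $L_J>1$. Condition \eqref{trig} is therefore first violated at some $\Delta\in(0,2)$. Until then the plant holds $u^*(0)=-x_0$, which keeps the state at $x_0$. Every later update repeats the first one.
\end{IEEEproof}

In this example $u^*(2)\neq\kappa(x^*(2))$. The shifted input has a jump and violates the rate bound, although $u^*$ and $\kappa$ each respect it.

\section{Conclusion and Future work}
Under Assumptions \ref{as1}--\ref{as4}, we proved the finite-time convergence theorem of \cite{had} by comparing slopes at the triggering instant, without a minimum inter-execution time. The argument applies to every choice of sampling intervals satisfying \eqref{touch}, and it bounds the number of updates independently of $N$. We also showed that Assumptions \ref{as1}--\ref{as3} alone do not suffice. A natural next step is to design terminal conditions on both the state and the input that enforce the required feasibility in advance.

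\end{document}
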